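# Necessary and Sufficient Conditions for the Global Convergence of Scale Invariant Trust Region Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shultz, Schnabel and Byrd gave two conditions on the step selection strategy that make a general trust region schema first and second order convergent. This paper determines exactly which strategies are convergent, among those that do not depend on the units of the function or the variables. Convergence is required for every radius sequence the schema allows, and for every function that is bounded below and has a bounded, uniformly continuous Hessian. Second order convergence refers, as in their theorem, to the limits of convergent runs.

In the first part we show that a fraction of the Cauchy decrease is necessary, even with exact Hessians. The negative curvature condition is not necessary. The exact replacement is a bound on steps along null vectors of the Hessian, together with the instability of a limiting iteration on quadratics. Next we make this criterion explicit for strategies specified by a lower bound on the predicted reduction. It also yields a dogleg algorithm that uses one attempted Cholesky factorization in place of an eigenvalue estimate and cannot converge to a nondegenerate saddle point. Finally we prove that, for semialgebraic scale invariant strategies, first order convergence is decidable and second order convergence is undecidable, already in four variables.

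## 1. Introduction

We consider trust region algorithms for the problem

$$\min_{x\in R^n} f(x). \tag{1.1}$$

Such an algorithm computes its step from a gradient $g$, a model Hessian $B$ and a radius $\Delta$. Shultz, Schnabel and Byrd [1982] left this computation unspecified and asked how little must be assumed about it. Their Condition #1, a fraction of the Cauchy decrease, forces the gradients to zero. Their Condition #2, a fraction of the decrease available along the direction of most negative curvature, excludes limits at which the Hessian has a negative eigenvalue.

These conditions extend the work of Powell [1975] and Sorensen [1982], and they underlie the standard theory in Conn, Gould and Toint [2000]. For local superlinear convergence, a necessary and sufficient condition on the step was found by Dennis and Moré [1974]. We know of no counterpart for the global theory, and our purpose is to supply one.

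In the first part of the paper we characterize the convergent scale invariant strategies. No continuity or other regularity of the strategy is assumed. Condition #1 turns out to be exactly right. Condition #2 does not: what keeps an algorithm from a saddle point is instability, and decrease along negative curvature is only one way to obtain it.

In the second part we draw three consequences. Among lower bounds on the predicted reduction, a local form of Condition #2 is needed at singular Hessians, while at nonsingular ones it is necessary and sufficient to beat the Newton step. Some strategies that violate Condition #2 by an unbounded factor nevertheless avoid saddle points. Finally, no algorithm can decide second order convergence of a general strategy, so our criterion cannot be reduced to an algebraic test on single steps.

Earlier work on these questions gives sufficient conditions. Byrd, Schnabel and Shultz [1988] and Forsgren, Gill and Murray [1995] obtain sufficient negative curvature cheaply. Lee et al. [2016] use instability to avoid saddle points from almost every start, and Dragomir et al. [2026] use randomization. Our statements concern every run from every start. Rieussec and Bastin [2026] study the complementary question of which radius updates preserve convergence. Building counterexamples by interpolation along a prescribed run is an established technique; see Cartis, Gould and Toint [2010].

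Our necessity results concern the whole schema, which lets the radius increase freely, and their counterexamples are only claimed to be twice continuously differentiable. We give versions for bounded radii under additional assumptions on the strategy. We do not bound the time needed to leave a saddle point.

Sections 2 and 3 treat first and second order convergence. Section 4 treats decrease conditions, Section 5 gives two new algorithms, and Section 6 concerns decidability. We use the following notation.

- $\|\cdot\|$ is the Euclidean norm.
- $\mathcal F$ is the class of twice continuously differentiable functions on $R^n$ that are bounded below and whose Hessian $H(x)$ is bounded and uniformly continuous.
- $g_k$ and $H_k$ are the gradient and Hessian of $f$ at $x_k$.
- $\lambda_1(B)$ is the smallest eigenvalue of the symmetric matrix $B$, and $B^+$ is its pseudoinverse.
- $pred(g,B,p)=-g^Tp-\tfrac12p^TBp$.

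## 2. First Order Convergence of a General Trust Region Algorithm

A *step selection strategy* $P$ assigns to each $(g,B,\Delta)$ a nonempty set $P(g,B,\Delta)$ of *admissible* steps $p$, with $\|p\|\le\Delta$ and $pred(g,B,p)>0$. No step is assigned when $g=0$ and $B$ is positive semidefinite. Allowing sets covers both individual methods and conditions on methods.

The strategy is *scale invariant* if

$$P\big(ag,\;bB,\;\tfrac ab\Delta\big)=\tfrac ab\,P(g,B,\Delta)\qquad\text{for all } a,b>0. \tag{2.1}$$

This says that changing the units of $f$ and $x$ does not change the step. The optimal step, the Cauchy step and the usual doglegs have this property. The schema below is that of Shultz, Schnabel and Byrd, with the customary ordering $\eta_1<\eta_2$.

**Algorithm 2.1**

0) Given $\gamma\in(0,1)$, $0<\eta_1<\eta_2<1$, $x_1\in R^n$ and $\Delta_0>0$, set $k=1$.

1) Compute $g_k$ and a symmetric $B_k$. Stop if $g_k=0$ and $B_k$ is positive semidefinite.

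2) For $\Delta>0$ let $p_k(\Delta)\in P(g_k,B_k,\Delta)$ and
$$\rho_k(\Delta)=\frac{f(x_k)-f(x_k+p_k(\Delta))}{pred(g_k,B_k,p_k(\Delta))}.$$
Choose $\Delta_k$ so that

&nbsp;&nbsp;&nbsp;a) $\rho_k(\Delta_k)\ge\eta_1$, and

&nbsp;&nbsp;&nbsp;b) either $\Delta_k\ge\Delta_{k-1}$, or some $\Delta\le\Delta_k/\gamma$ has $\rho_k(\Delta)<\eta_2$ or $\rho_{k-1}(\Delta)<\eta_2$.

3) Set $p_k=p_k(\Delta_k)$, $x_{k+1}=x_k+p_k$, $k=k+1$, and go to 1).

A *run* is an infinite sequence generated in this way with $f\in\mathcal F$ and $\{B_k\}$ bounded. We write $pred_k=pred(g_k,B_k,p_k)$. We call $P$ *first order convergent* if $g_k\to0$ on every run.

**Condition #1**

There is $c>0$ such that every admissible step satisfies $pred(g,B,p)\ge c\|g\|\min(\Delta,\|g\|/\|B\|)$.

Most of our counterexamples come from the following lemma.

**Lemma 2.2**

Let $p_k\ne0$, let $g_k$ converge, and let $B_k\to A$. Suppose that $\sum\|p_k\|<\infty$ and that, for some $C$ and all $i<j$,

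$$\sum_{l=i}^{j-1}\|p_l\|\le C\Big\|\sum_{l=i}^{j-1}p_l\Big\|. \tag{2.2}$$

Suppose also that

$$g_{k+1}-g_k-Ap_k=o(\|p_k\|),\qquad r_k=pred(g_k,B_k,p_k)+o(\|p_k\|^2). \tag{2.3}$$

Put $x_k=-\sum_{l\ge k}p_l$. Then some $f\in\mathcal F$ has gradient $g_k$ and Hessian $B_k$ at $x_k$, and satisfies $f(x_k)-f(x_{k+1})=r_k$ and $H(0)=A$.

The hypotheses on $p_k$ alone hold whenever $\|p_{k+1}\|\le\|p_k\|/4$ for all $k$.

**Proof:** Put $\hat f_k=\sum_{l\ge k}r_l-\frac12x_k^TAx_k$, $\hat g_k=g_k-Ax_k$ and $\hat B_k=B_k-A$. Assign the limits of these quantities to $x_\infty=0$. By (2.3),

$$\hat g_{k+1}-\hat g_k=o(\|p_k\|),\qquad \hat f_{k+1}-\hat f_k-\hat g_k^Tp_k=o(\|p_k\|^2).$$

Sum these relations and use (2.2). As $i,j\to\infty$, in either order and allowing $\infty$,

$$\hat g_j-\hat g_i=o(\|x_j-x_i\|),\qquad \hat f_j-\hat f_i-\hat g_i^T(x_j-x_i)=o(\|x_j-x_i\|^2).$$

The points $x_k$ are distinct, they accumulate only at $0$, and $\hat B_k\to0$. Thus the second order Taylor remainders of the data are uniformly of the right order on the compact set $\{x_k\}\cup\{0\}$. By the extension theorem of Whitney [1934], the data are those of a $C^2$ function. Add $\frac12x^TAx$, and multiply by a smooth cutoff equal to one near that set. ∎

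**Theorem 2.3**

Let $P$ be scale invariant.

I. $P$ is first order convergent if and only if it satisfies Condition #1. If the condition fails, there is a run with $B_k=H_k$, $\rho_k(\Delta_k)=1$ and $\|g_k\|=1$ for all $k$.

II. Suppose also that $P(Qg,QBQ^T,\Delta)=QP(g,B,\Delta)$ for all orthogonal $Q$. Then $g_k\to0$ on every run with bounded radii if and only if, for each $t>0$, there is $c(t)>0$ such that admissible steps satisfy

$$pred(g,B,p)\ge c(t)\|g\|\Delta\quad\text{whenever}\quad\|B\|\Delta\le t\|g\|. \tag{2.4}$$

If (2.4) fails, there is a run with constant radius, $B_k=H_k$, $\rho_k(\Delta_k)=1$ and $\|g_k\|\ge\frac12$ for all $k$.

**Proof:**

*Sufficiency.* This is the classical argument, and it does not use invariance. Suppose that $\|g_m\|\ge2\varepsilon>0$ for infinitely many $m$. Under either hypothesis there is $c>0$ such that the predicted reduction at radius $\Delta$ is at least $c\min(\Delta,1)$, whenever $\|g_k\|\ge\varepsilon$ and either $\Delta\le1$ or $\Delta=\Delta_k$.

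Let $\beta>0$ bound $\|H(x)\|$. Since $\sum pred_k<\infty$, we may choose such an $m$ with $\sum_{k\ge m}pred_k<c\min(1,\varepsilon/\beta)$. By induction, every $k\ge m$ has $\|x_k-x_m\|\le\varepsilon/\beta$, $\|g_k\|\ge\varepsilon$ and $\Delta_k\le pred_k/c$. Hence $\Delta_k\to0$.

The actual and predicted reductions differ by $O(\Delta^2)$. So there is $\bar\Delta>0$ with $\rho_k(\Delta)\ge\eta_2$ for $k\ge m$ and $\Delta\le\bar\Delta$. Step 2b) now gives $\Delta_k\ge\min(\Delta_{k-1},\gamma\bar\Delta)$ for $k>m$, a contradiction.

*Necessity in I.* If Condition #1 fails, there are admissible data $(g_j,B_j,\Delta_j,p_j)$ with $g_j\neq0$ and

$$\theta_j=\frac{pred(g_j,B_j,p_j)}{\|g_j\|\min(\Delta_j,\|g_j\|/\|B_j\|)}\to0 .$$

Scaling leaves $\theta_j$ unchanged. Scale so that $\|g_j\|=1$ and $\min(\Delta_j,1/\|B_j\|)=\theta_j^{-1/2}$. Then $B_j\to0$, $\Delta_j\to\infty$ and $pred_j\to0$. We may assume that $g_j\to\bar g$. After passing to a subsequence, one of two cases holds.

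a) $\|p_j\|\ge r>0$ for all $j$. Choose a subsequence, indexed by $k$, with nondecreasing radii, with $\sum pred_k<\infty$, and with $e^Tp_k\ge r/2$ for a fixed unit vector $e$. The points defined by $x_1=0$ and $x_{k+1}=x_k+p_k$ are at least $r/2$ apart. Let $\chi$ be smooth, equal to one near $0$, and supported in $\|x\|<r/4$. Put

$$f(x)=\sum_k\chi(x-x_k)\Big[\sum_{l\ge k}pred_l+g_k^T(x-x_k)+\tfrac12(x-x_k)^TB_k(x-x_k)\Big].$$

Then $f\in\mathcal F$, and $\{x_k\}$ is the required run.

b) $p_j\to0$. Choose terms successively with $\|p_k\|\le4^{-k}$ and $\|g_k-\bar g\|\le8^{-k}$. Rescale the $k$-th term with $a=1$ and $b=4^k\|p_k\|\le1$. Since $\Delta_j\to\infty$, the terms can be chosen so that the new radii increase. Now $\|p_k\|=4^{-k}$, $B_k\to0$ and $g_{k+1}-g_k=o(\|p_k\|)$. Lemma 2.2, with $A=0$ and $r_k=pred_k$, gives the run.

*Necessity in II.* Suppose that (2.4) fails for some $t$. Scaling and rotating, we obtain admissible data with $g_j=e$ a fixed unit vector, $\Delta_j=1$, $\|B_j\|\le t$, $B_j$ convergent and $pred_j\to0$. If a subsequence of the steps is bounded away from zero, case a) applies.

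Otherwise take a subsequence with $\|p_{k+1}\|\le\|p_k\|/4$ and $\sum\|p_k\|\le1/(3t)$. Starting from $\tilde g_1=e$, let $Q_k$ be the plane rotation that takes $e$ to $\tilde g_k/\|\tilde g_k\|$, and put

$$\tilde B_k=\|\tilde g_k\|Q_kB_kQ_k^T,\qquad\tilde p_k=Q_kp_k,\qquad\tilde g_{k+1}=\tilde g_k+\tilde B_k\tilde p_k .$$

These data are admissible with radius one. The vectors $\tilde g_k$ stay within $\frac12$ of $e$ and converge, so $\tilde B_k$ converges. Apply Lemma 2.2 with $r_k=pred(\tilde g_k,\tilde B_k,\tilde p_k)$. ∎

In particular, a scale invariant strategy for which $\liminf\|g_k\|=0$ on all runs with exact Hessians already has $g_k\to0$ on all runs with arbitrary bounded $B_k$.

## 3. Second Order Convergence

We call $P$ *second order convergent* if it is first order convergent and $H(x_*)$ is positive semidefinite whenever a run with $B_k=H_k$ converges to $x_*$. The known sufficient condition, to be added to Condition #1, is the following.

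**Condition #2**

There is $c>0$ such that every admissible step satisfies $pred(g,B,p)\ge c(-\lambda_1(B))\Delta^2$.

Fix a symmetric matrix $A$ with $\lambda_1(A)<0$. Near a stationary point with Hessian $A$, the radius is typically much larger than the gradient. We therefore pass to a limit of large radii.

Call $(u,d)$, with $u\ne0$, a *limiting step at $A$* if there are $p_j\in P(g_j,B_j,\Delta_j)$ and $s_j>0$ with

$$g_j/s_j\to u,\qquad p_j/s_j\to d,\qquad B_j\to A,\qquad\Delta_j/s_j\to\infty .$$

Positive multiples of limiting steps are limiting steps. If $P$ is scale invariant, we may take $s_j=1$.

An *orbit at $A$* is a sequence $u_0\ne0,u_1,u_2,\dots$ with

$$u_{i+1}=u_i+Ad_i,\qquad (u_i,d_i)\text{ a limiting step at }A .$$

It lists the gradients met by the limiting algorithm on a quadratic with Hessian $A$. An orbit is *trapped* if it ends at $0$, or if it is infinite and bounded.

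Our first condition forbids long steps along null vectors of $A$. It holds automatically when $A$ is nonsingular. The second says that the limiting algorithm is unstable from every start. It holds automatically when there are no limiting steps.

**Condition #2a (at $A$)**

There are a constant $C$ and a neighborhood of $A$ such that $\|p\|\le C(\|g\|+\|Ap\|)$ for all $p\in P(g,B,\Delta)$ with $B$ in that neighborhood.

**Condition #2b (at $A$)**

No orbit at $A$ is trapped.

**Theorem 3.1**

Let $P$ satisfy Condition #1, and let $\lambda_1(A)<0$.

I. If Conditions #2a and #2b hold at $A$, then no run has $x_k\to x_*$ and $B_k\to H(x_*)=A$.

II. If $P$ is scale invariant and either condition fails at $A$, then such a run exists, with $B_k=H_k$. Its radii can be taken bounded, provided every admissible step with $\|p\|<\Delta$ remains admissible for all radii greater than $\|p\|$.

Consequently, a scale invariant strategy is second order convergent if and only if it satisfies Condition #1, and satisfies Conditions #2a and #2b at every $A$ with $\lambda_1(A)<0$.

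**Proof:**

Let $N$ be the orthogonal projector onto the null space of $A$, and let $V(u)=\frac12u^TA^+u$. Both parts use the identities

$$N(u+Ad)=Nu,\qquad V(u+Ad)=V(u)-pred(u,A,d)-(Nu)^Td. \tag{3.1}$$

By Condition #1, there is $c>0$ such that every limiting step at $A$ satisfies

$$pred(u,A,d)\ge c\|u\|^2. \tag{3.2}$$

**Proof of I:** Suppose that such a run exists. By the sufficiency argument in Theorem 2.3, $g_k\to0$. Since $x_k$ converges, $g_{k+1}=g_k+Ap_k+o(\|p_k\|)$.

Use Condition #2a, Condition #1 and (3.1), decreasing $c$ if necessary. There are $C\ge1$ and $\varepsilon_k\to0$ such that $|V(u)|\le C\|u\|^2$ for all $u$ and, for large $k$,

$$\|p_k\|\le C(\|g_k\|+\|g_{k+1}\|),\qquad\|g_{k+1}-g_k\|\le C\|p_k\|, \tag{3.3}$$

$$pred_k\ge c\|g_k\|\min(\|p_k\|,\|g_k\|),\qquad\|Ng_{k+1}-Ng_k\|\le\varepsilon_k\|p_k\|, \tag{3.4}$$

$$V(g_{k+1})\le V(g_k)-pred_k+\|p_k\|\big(\|Ng_k\|+\varepsilon_k(\|g_k\|+\|g_{k+1}\|)\big). \tag{3.5}$$

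We first find a cone from which the gradient cannot return to zero, in the spirit of the instability theorem of Chetaev [1961]. For $\delta>0$ let

$$K_\delta=\{u:\ \|Nu\|<\delta\|u\|,\ V(u)<\delta\|u\|^2\}.$$

**Lemma** There is $\delta>0$ such that $g_k\notin K_\delta$ for all large $k$.

*Proof of the lemma:* Put $L=16C$ and $\kappa(t)=ct^2/(2CL)$. Define, in this order,

$$\kappa_1=\kappa(\tfrac12),\qquad\mu=\min\big(\tfrac12,\ \sqrt{\kappa_1/8}\,/C\big),\qquad\kappa_2=\kappa(\mu),$$

$$\delta=\min\big(1,\ \kappa_2/6,\ \kappa_1/(8C)\big),\qquad S=2(1+CL^2)/\kappa_2 .$$

Take $k$ so large that (3.3)–(3.5) hold from $k$ on, and $\varepsilon_i\le\delta/\max(S,2L)$ for $i\ge k$. Suppose that $g_k\in K_\delta$. We shall find $m>k$ with $g_m\in K_\delta$ and $\|g_m\|\ge L\|g_k\|$. Repeating this contradicts $g_k\to0$.

The inequalities are homogeneous, so we may assume that $\|g_k\|=1$. Let $m\le\infty$ be the first index after $k$ with $\|g_m\|\ge L$. For $k\le i<m-1$ we have $\|p_i\|\le2CL$. For such $i$ and any $t\le1$, (3.4) gives

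$$pred_i\ge\kappa(t)\|p_i\|\quad\text{if }\|g_i\|\ge t .$$

Let $w_i=\kappa_1$ if $\|g_i\|\ge\frac12$, and $w_i=\kappa_2$ otherwise. We claim that, for $k\le i<m$,

$$V(g_i)\le\delta-\tfrac12\sum_{l=k}^{i-1}w_l\|p_l\|,\qquad\|Ng_i\|\le2\delta,\qquad\|g_i\|\ge\mu. \tag{3.6}$$

This is true for $i=k$. Suppose that it is true up to $i<m-1$. The last term of (3.5) is at most $3\delta\|p_i\|\le\frac12w_i\|p_i\|$. This gives the first inequality for $i+1$.

Since $V(g_{i+1})\ge-CL^2$, it follows that $\sum_{l=k}^{i}\|p_l\|\le S$. With (3.4), this gives the second inequality.

For the third, suppose that $\|g_{i+1}\|<\frac12$. By (3.3), the steps taken before the gradient norm first fell below $\frac12$ have total length at least $1/(2C)$. Hence

$$V(g_{i+1})\le\delta-\frac{\kappa_1}{4C}\le-\frac{\kappa_1}{8C},$$

and so $\|g_{i+1}\|\ge\mu$. This proves (3.6).

Since $g_i\to0$, (3.6) shows that $m$ is finite. Put $t=\|g_m\|\ge16C$. Then $\|p_{m-1}\|\le2Ct$ and $\varepsilon_{m-1}\le\delta/(32C)$. Therefore

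$$\|Ng_m\|\le2\delta+\frac{\delta t}{16}<\delta t,\qquad V(g_m)\le\delta+4C\delta t+\frac{\delta t^2}{8}<\delta t^2 .$$

Thus $g_m\in K_\delta$, and the lemma is proved.

It remains to show that the run does enter $K_\delta$ at arbitrarily late iterations.

Suppose first that $\|g_k\|/\|g_{k+1}\|\to0$ along a subsequence on which $g_{k+1}\ne0$. Then (3.3)–(3.5) give $\|Ng_{k+1}\|=o(\|g_{k+1}\|)$ and $V(g_{k+1})\le o(\|g_{k+1}\|^2)$, contrary to the lemma. Hence there is $C'\ge1$ such that, for large $k$,

$$\|g_{k+1}\|\le C'\|g_k\|,\qquad\|p_k\|\le C'\|g_k\|. \tag{3.7}$$

Since $p_k\ne0$, it follows that $g_k\ne0$ for large $k$.

Next we consider the radii. Fix $M\ge1$. For $\Delta\le M\|g_k\|$, Condition #1 makes the predicted reduction at least $c\Delta^2/M^2$. The actual reduction differs from it by $o(\Delta^2)$ as $k\to\infty$. So, for large $k$, all these radii have $\rho_k(\Delta)\ge\eta_2$. Step 2b) and (3.7) therefore give numbers $M_k\to\infty$ with

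$$\Delta_k\ge\min(\Delta_{k-1},\ M_k\|g_k\|). \tag{3.8}$$

Either the radii are bounded away from zero, or they decrease infinitely often. In both cases there is a subsequence with $\Delta_{k_j}/\|g_{k_j}\|\to\infty$. By (3.7) and (3.8), $\Delta_{k_j+i}/\|g_{k_j+i}\|\to\infty$ for each fixed $i$.

By (3.7) and a diagonal argument, we may assume that the limits

$$u_i=\lim_j\frac{g_{k_j+i}}{\|g_{k_j}\|},\qquad d_i=\lim_j\frac{p_{k_j+i}}{\|g_{k_j}\|}$$

exist for every $i$. They satisfy $\|u_0\|=1$ and $u_{i+1}=u_i+Ad_i$. Moreover $(u_i,d_i)$ is a limiting step as long as $u_i\ne0$. By Condition #2b, this orbit never reaches $0$ and is unbounded.

By (3.1), (3.2) and (3.7), we have $\|Nu_i\|\le1$ and

$$V(u_{i+1})\le V(u_i)-c\|u_i\|^2+C'\|u_i\|.$$

So $V$ can increase only from points with $\|u_i\|\le C'/c$, and then only by a bounded amount. Thus $V(u_i)$ is bounded above. As the orbit is unbounded, some $u_i$ lies in the open cone $K_\delta$. Then $g_{k_j+i}\in K_\delta$ for all large $j$, which contradicts the lemma.

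**Proof of II:** Suppose first that Condition #2a fails. There are admissible data with $B_k\to A$ and $\|g_k\|+\|Ap_k\|=o(\|p_k\|)$. Rescale them, with $b=1$, so that $\Delta_k\le1$ and $\|p_{k+1}\|\le\|p_k\|/4$.

Then $pred_k=o(\|p_k\|^2)$, so Lemma 2.2 applies with $r_k=\eta_1pred_k$. We obtain $\rho_k(\Delta_k)=\eta_1<\eta_2$, and step 2b) holds with $\Delta=\Delta_k$. This is the required run.

Now suppose that Condition #2a holds and that $\{u_i\}$ is a trapped orbit. Passing to the limit in Condition #2a gives

$$\|d_i\|=O(\|u_i\|+\|u_{i+1}\|). \tag{3.9}$$

For $i<j$ let $D=d_i+\dots+d_{j-1}$. Reductions of a fixed quadratic add, so $pred(u_i,A,D)\ge c\|u_i\|^2$. Since the left side is at most $\|u_i\|\|D\|+\frac12\|A\|\|D\|^2$, there is $c'>0$ with

$$\|d_i+\dots+d_{j-1}\|\ge c'\|u_i\|\qquad(i<j). \tag{3.10}$$

We construct limiting steps $(v_k,e_k)$ with the following properties: $v_k\to0$; $\sum\|e_k\|<\infty$; the $e_k$ satisfy (2.2) from some index on; and

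$$v_{k+1}-v_k-Ae_k=o(\|e_k\|). \tag{3.11}$$

There are three cases.

a) *The orbit ends at $0$.* Concatenate copies of it, scaling the $r$-th copy by $\sigma_r$, where $\sigma_{r+1}/\sigma_r\to0$. The left side of (3.11) is zero inside a copy, and is $\sigma_{r+1}u_0$ at the end of copy $r$. For large $r$, (3.10) shows that a sum of consecutive steps beginning in copy $r$ has norm at least a constant times $\sigma_r$. Its total length is $O(\sigma_r)$. This gives (2.2).

b) *The orbit is infinite and $Nu_0=0$.* By (3.1) and (3.2), $V(u_{i+1})\le V(u_i)-c\|u_i\|^2$. Since $V(u_i)$ is bounded, $u_i\to0$ and $V(u_i)$ decreases to $0$. Thus

$$c\|u_i\|^2\le V(u_i)\le\tfrac12\|A^+\|\,\|u_i\|^2,$$

and $V(u_i)$ falls by a fixed factor at each step. By (3.9), $\sum_{l\ge i}\|d_l\|=O(\|u_i\|)$. With (3.10), this gives (2.2). Take $(v_k,e_k)=(u_k,d_k)$.

c) *The orbit is infinite and $w=Nu_0\ne0$.* Now $\|u_i\|\ge\|w\|$. By (3.9) and (3.10), $\|d_i\|$ lies between two positive constants. Take $(v_k,e_k)=s_k(u_k,d_k)$ with $s_k=k^{-2}$. Then (3.11) holds because $s_{k+1}/s_k\to1$.

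Let $\bar V=\sup|V(u_i)|$. By (3.1), (3.2) and summation by parts,

$$-w^T\sum_{l=i}^{j-1}e_l\ \ge\ c\|w\|^2\sum_{l=i}^{j-1}s_l-2\bar Vs_i .$$

This gives (2.2) when $i$ is large and $j-i$ exceeds a suitable constant. For smaller $j-i$, the sum of the $e_l$ is $s_i(d_i+\dots+d_{j-1}+o(1))$, and (3.10) gives (2.2).

In each case, scale invariance provides admissible data $(g_k,B_k,\Delta_k,p_k)$ with $(g_k,B_k,p_k)$ as close to $(v_k,A,e_k)$ as we wish, and with $\Delta_k$ as large as we wish. Choose them with increasing radii, with $B_k\to A$, and with

$$\|p_k-e_k\|+\|g_k-v_k\|+\|g_{k+1}-v_{k+1}\|=o(\|e_k\|).$$

After finitely many terms are discarded, Lemma 2.2 applies with $r_k=pred_k$ and gives the run. Under the additional hypothesis in II, all the radii may be replaced by $1$ once $\|p_k\|<1$.

The last assertion of the theorem follows from I, II and Theorem 2.3. ∎

For example, suppose that a strategy takes the Cauchy step whenever $g$ is an eigenvector of $B$ with a positive eigenvalue. At an indefinite $A$ it has an orbit that reaches $0$ in one step. This is the familiar failure of steps confined to the Krylov space of $g$.

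## 4. The Permissible Decrease Conditions

Conditions #1 and #2 both have the form $pred\ge\Phi(g,B,\Delta)$. We now determine all scale invariant conditions of this form that guarantee convergence.

Let $\Phi$ be positive and no larger than the optimal predicted reduction. Suppose that

$$\Phi\big(ag,\,bB,\,\tfrac ab\Delta\big)=\tfrac{a^2}{b}\,\Phi(g,B,\Delta)\qquad(a,b>0).$$

Let $P_\Phi$ admit every $p$ with $\|p\|\le\Delta$ and $pred(g,B,p)\ge\Phi(g,B,\Delta)$. Define

$$\Phi_A(u)=\liminf_{g\to u,\ B\to A,\ \Delta\to\infty}\Phi(g,B,\Delta).$$

**Theorem 4.1**

$P_\Phi$ is second order convergent if and only if all of the following hold.

i) $\Phi(g,B,\Delta)\ge c\|g\|\min(\Delta,\|g\|/\|B\|)$ for some $c>0$.

ii) For nonsingular $A$ with $\lambda_1(A)<0$, we have $\Phi_A(u)>\frac12u^TA^{-1}u$ for all $u\ne0$.

iii) For singular $A$ with $\lambda_1(A)<0$, we have $\liminf_{g\to0,\,B\to A}\Phi(g,B,1)>0$.

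**Proof:** By continuity, some admissible step has $pred=\Phi$. So i) is Condition #1, and we assume it from now on.

Let $A$ be nonsingular, so that Condition #2a holds. If ii) holds, then (3.1) gives $V(u_1)<0$ on every orbit. By (3.2), $V$ then decreases at each step by at least a fixed positive amount. Hence the orbit is not trapped.

If ii) fails at $u$, take $(g_j,B_j,\Delta_j)$ realizing $\Phi_A(u)$. Let $v_j$ be a unit eigenvector for $\lambda_1(B_j)$. The step $-B_j^{-1}g_j+t_jv_j$ has predicted reduction

$$\tfrac12g_j^TB_j^{-1}g_j+\tfrac12t_j^2|\lambda_1(B_j)|,$$

so it is admissible for large $j$ and suitable $t_j\to0$. Thus $(u,-A^{-1}u)$ is a limiting step, and its orbit ends at $0$.

Now let $A$ be singular, and suppose that iii) holds. There are $r,\phi>0$ such that $pred\ge\phi\Delta^2$ whenever $\|g\|\le r\Delta$ and $\|B-A\|\le r$. We may take $r\le\phi/3$. For these data $-p^TAp\ge\phi\Delta^2$, and so $\|Ap\|\ge\phi\Delta$. When $\|g\|>r\Delta$, we have $\|p\|\le\|g\|/r$. Therefore Condition #2a holds, and there are no limiting steps.

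If iii) fails, take $g_j\to0$ and $B_j\to A$ with $\Phi(g_j,B_j,1)\to0$. Let $z$ be a unit null vector of $A$, and let $v$ be a unit eigenvector for $\lambda_1(A)$. The step $\frac12z+t_jv$ has predicted reduction $\frac12t_j^2|\lambda_1(A)|+o(1)$. It is admissible for large $j$ if $t_j\to0$ slowly enough. These steps violate Condition #2a.

The result now follows from Theorem 3.1. ∎

The quantity $\frac12u^TA^{-1}u$ is the reduction predicted for the Newton step. Thus a decrease of order $\Delta^2$ has to be demanded only near singular Hessians. The argument for the sufficiency of iii) did not use the singularity of $A$. It shows that Condition #2 implies Conditions #2a and #2b at every $A$ with $\lambda_1(A)<0$.

## 5. New Algorithms That Do Not Satisfy Condition #2

The implementation of Shultz, Schnabel and Byrd combines attempted Cholesky factorizations with the Lanczos method, in order to secure sufficient negative curvature. Our first algorithm omits the Lanczos method.

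Suppose that a Cholesky factorization without pivoting meets its first nonpositive pivot after factoring the leading block $B_{11}$. Let $b$ be the part of the next column lying above the diagonal. Then $v=(-B_{11}^{-1}b,\,1,\,0,\dots,0)$ costs $O(n^2)$ operations and satisfies $v^TBv\le0$.

**Algorithm 5.1 Dogleg Step from a Failed Factorization**

a) If the Cholesky factorization of $B$ succeeds, take the usual dogleg step.

b) Otherwise maximize $pred(g,B,p)$ over $p\in\operatorname{span}\{g,v\}$ with $\|p\|\le\Delta$, and take a maximizer with $\|p\|=\Delta$. In the exceptional case $g=0$, $v^TBv=0$, take any step of length $\Delta$ with negative curvature.

A maximizer on the boundary exists. Indeed, if there is an interior maximizer, then $v^TBv=0$ and the model is constant along the line through it in the direction $v$.

**Corollary 5.2**

No run of Algorithm 2.1 with $B_k=H_k$ and the step of Algorithm 5.1 converges to a point whose Hessian is nonsingular and has a negative eigenvalue.

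Suppose in addition that $\{x:f(x)\le f(x_1)\}$ is bounded, and that the stationary points in this set are nondegenerate and have distinct function values. Then every such run converges to a strict local minimizer.

**Proof:** The step does at least as well as the Cauchy step, so Condition #1 holds. Near a matrix $A$ with $\lambda_1(A)<0$, all steps have length $\Delta$. So there are no limiting steps, and Condition #2b holds. Condition #2a holds if $A$ is nonsingular, and Theorem 3.1 gives the first assertion.

Under the additional hypotheses, all limit points are stationary and have the same function value. The bounded sequence therefore has only one limit point. By the first assertion, its Hessian is positive definite. ∎

This step may use no negative curvature at all. If $B=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $g=(t,0)$ with $t>0$, then $p=(-\Delta,0)$ and $p^TBp=0$. The restriction to nondegenerate saddle points is needed, since the same step violates Condition #2a at $A=\operatorname{diag}(0,-1)$.

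Our second algorithm avoids degenerate saddle points as well, although its steps shrink with the gradient.

**Algorithm 5.3 Short Indefinite Step**

a) If $\lambda_1(B)\ge0$, use any strategy satisfying Condition #1.

b) Otherwise let $v$ be a unit eigenvector for $\lambda_1(B)$ with $g^Tv\ge0$. If $g=0$, take $p=\Delta v$. If $g\ne0$, take

$$p=-\tau(g+\|g\|v),\qquad\tau=\min\Big(\frac{\Delta}{2\|g\|},\ \frac1{4\|B\|}\Big).$$

**Corollary 5.4**

The strategy of Algorithm 5.3 is second order convergent.

**Proof:** In b) with $g\ne0$, we have $\|p\|\le2\tau\|g\|$ and $pred\ge\frac12\tau\|g\|^2$. This gives Condition #1, and Condition #2a for these steps. For $g=0$ and $B$ near $A$, we have $\|Ap\|\ge\frac12|\lambda_1(A)|\,\|p\|$.

Let $E$ project onto the eigenspace of $\lambda_1(A)$, and put $\theta=|\lambda_1(A)|/(4\|A\|)$. Along any orbit,

$$Eu_{i+1}=(1+\theta)Eu_i+\theta\|u_i\|v_i,$$

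where $v_i$ is a unit vector in that eigenspace with $u_i^Tv_i\ge0$. Thus $Eu_1\ne0$, and $\|Eu_i\|$ grows geometrically afterward. No orbit is trapped, and Theorem 3.1 applies. ∎

## 6. Deciding Whether a Strategy Is Convergent

Call a strategy *semialgebraic* if the relation $p\in P(g,B,\Delta)$ is given by a Boolean combination of polynomial inequalities with rational coefficients. Conditions #1 and #2a can then be tested mechanically. We show that no criterion for second order convergence can be.

We use two known results. Tarski [1951] gave an algorithm that decides first order sentences about the ordered field of real numbers, and eliminates quantifiers from formulas. Hooper [1966] proved that no algorithm decides whether a Turing machine is *immortal*, that is, whether it runs forever from some state and some arbitrary infinite tape. The encoding below follows Moore [1990], and the use of immortality follows Blondel et al. [2001].

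**Theorem 6.1**

For semialgebraic scale invariant strategies, first order convergence is decidable. Second order convergence is undecidable. This remains true for $n=4$ and for single valued strategies that satisfy Condition #1 and take the Newton step whenever $B$ is positive definite and that step lies in the trust region.

**Proof:** Condition #1 is a first order sentence, so the first assertion follows from Theorem 2.3.

Take a Turing machine with symbols $1,\dots,m$ and states $1,\dots,r$. Put $h=2m+1$ and $I_s=[(2s-1)/h,\,2s/h]$. Encode a half tape $s_1s_2\dots$ by $\sum(2s_i-1)h^{-i}$. Prefixing the symbol $s$ is the map $\xi\mapsto(2s-1+\xi)/h$ from $[0,1]$ onto $I_s$, and removing it is the inverse map.

Encode a configuration with state $q$ and half tapes $\xi,\zeta$ by

$$z=\Big(\frac{2q+\xi}{2r+1},\ \zeta\Big)\in[0,1]^2 ,$$

where $\zeta$ begins with the scanned symbol. Fixing the state and the first symbol of each half tape gives a closed rectangle. Let $Z$ be the union of these disjoint rectangles over the nonhalting cases. One move of the machine is a rational affine map on each of them. This defines a continuous map $F:Z\to[0,1]^2$.

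The machine is immortal if and only if $F$ has an infinite trajectory in $Z$. In one direction, encode the computation. In the other, assign a string to each $\xi\in[0,1]$ by removing symbols for as long as the remainder lies in some $I_s$, and padding with $1$'s afterward. This assignment commutes with prefixing and removal. It therefore turns a trajectory into a computation.

Let $J=\operatorname{diag}(1,1,1,-1)$. For data of the form

$$B=bJ,\qquad g=a(1,z,0),\qquad z\in Z,\qquad a,b>0,\qquad\Delta\ge3a/b,$$

take the step

$$p=\frac ab\Big[\tfrac14(1,F(z),0)-(1,z,0)\Big]. \tag{6.1}$$

For all other data, take the lexicographically least optimal step. This strategy is single valued, scale invariant and semialgebraic, and its description is computable from the machine. It takes the Newton step when required.

The step (6.1) has $\|p\|\le3a/b$ and $pred\ge\frac{13}{32}\|g\|^2/\|B\|$. So Condition #1 holds, and these steps satisfy Condition #2a. Optimal steps satisfy Condition #2. As in Section 4, they satisfy Condition #2a and produce no limiting steps.

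Since $Z$ is compact and $F$ is continuous, the only limiting steps at matrices with a negative eigenvalue are the steps (6.1), at the matrices $bJ$. They send

$$a(1,z,0)\quad\text{to}\quad\tfrac a4(1,F(z),0),$$

which is nonzero. Thus a trapped orbit exists exactly when $F$ has an infinite trajectory in $Z$. By Theorem 3.1, the strategy is second order convergent exactly when the machine is not immortal. ∎

The criterion of Theorem 4.1 is a first order sentence when $\Phi$ is semialgebraic. Second order convergence is therefore decidable for scale invariant lower bounds on the predicted reduction, although it is not decidable for strategies in general.
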